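\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\teta}{\boldsymbol{\theta}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\scpr}[2]{\langle #1|#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{propty}{Property}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}

\title{Necessary and sufficient conditions for polynomial convergence\\ of random rank one iterations in Hilbert space}
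\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the random iteration on a Hilbert space that describes stochastic gradient descent with step size $\gamma$ for noiseless regression. Ghosh, Lu and Nowicki gave a moment inequality under which the mean square error decays like $n^{-\beta}$ from sufficiently regular initial states. We replace their sufficient condition by an exact criterion of the form $\gamma\rho(\beta)<1$, where $\rho(\beta)$ is a spectral radius determined by the second and fourth moments of the data. This radius is finite if and only if their inequality holds uniformly on the dyadic spectral bands of the covariance. We also prove two-sided bounds that determine the convergence exponent of each individual initial state, and we obtain almost sure rates. The results cover distributions that violate the earlier inequality at every exponent. They also show that the true exponent can vary continuously with the step size, even for data of unit norm.
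\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bbH$ be a real separable Hilbert space with inner product $\scpr{\cdot}{\cdot}$, and fix $\gamma>0$. Each $\xx\in\bbH$ defines two operators,
\[
\cS_{\xx}\teta=\scpr{\teta}{\xx}\xx,\qquad \cT_{\xx}\teta=\teta-\gamma\cS_{\xx}\teta .
\]
For independent copies $\xx(0),\xx(1),\dots$ of a random vector $\xx$ we study the sequence
\begin{equation}\label{eq:iter}
\teta(0)=\teta,\qquad \teta(n+1)=\cT_{\xx(n)}\teta(n).
\end{equation}
It is the error of \emph{stochastic gradient descent} (SGD) with constant step size in linear regression without noise. Its mean follows gradient descent. If $\teta$ has regularity $\beta$ relative to $\cS=\ex[\cS_{\xx}]$, then $\|\ex[\teta(n)]\|^2=\cO(n^{-\beta})$. The question is when the same holds for $\ex[\|\teta(n)\|^2]$.

Berthier, Bach and Gaillard~\cite{BBG} proved this rate when $\xx$ is as regular as $\teta$. Ghosh, Lu and Nowicki~\cite[Theorem~3]{GLN} proved it under a weaker moment inequality, recalled in~\eqref{eq:C} below. For the regression loss of the last iterate, rates under the moment assumptions of~\cite{BBG} were obtained in~\cite{VPF}. The bound $\cO(1/n)$ for that loss, with no regularity assumed, is due to Derezi\'nski and Dong~\cite{DD}; see also~\cite{SK}. All these conditions are sufficient ones. The lower bounds in~\cite{BBG,GLN} detect only a lack of regularity of $\teta$ or of $\xx$, and the exact asymptotics in~\cite{VKY,DABR} require a special structure of the fourth moments.

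We give a criterion on the distribution and the step size that implies the rate (Theorem~\ref{thm:upper}) and is also necessary for it (Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff}). Whether some step size meets the criterion is decided by a localized form of the inequality of~\cite{GLN} (Theorem~\ref{thm:band}). Behind these results is a two-sided estimate for each initial state, which identifies the exponent also when it is worse than that of the mean (Theorem~\ref{thm:two}). Almost sure rates follow as well (Theorem~\ref{thm:as}).

Section~\ref{sec:results} contains the statements and three examples. Section~\ref{sec:properties} develops the properties of the operator on which the criterion is based. Mean square bounds are proved in Section~\ref{sec:bounds} and almost sure bounds in Section~\ref{sec:as}. The technical proofs and the calculations for the examples are in Section~\ref{sec:technical}.

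\section{Main results}\label{sec:results}

Throughout we assume $\ex[\|\xx\|^4]<\infty$, which is a consequence of the hypotheses of~\cite{GLN} (Proposition~1 there). Then $\cS$ has finite trace. The iteration acts trivially on $\ker\cS$, so we take $\cS$ injective. Let $(\be_i)$ be an orthonormal basis of eigenvectors with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and write $\theta_i=\scpr{\teta}{\be_i}$. We also assume $\gamma\lambda_1<2$, without which even the mean fails to converge to zero from $\be_1$. As in~\cite{GLN}, set
\[
\varphi_\beta(\teta)=\|\teta\|_\beta^2=\sum_i\lambda_i^{-\beta}\theta_i^2,\qquad
\phi_n(\beta)=\ex[\varphi_\beta(\teta(n))],\qquad
\alpha(\teta)=\sup\{\beta:\varphi_\beta(\teta)<\infty\}.
\]
Thus $\phi_n(0)$ is the mean square error and $\phi_n(-1)$ is the expected loss. For $\beta\ge0$ let $\bbH_\beta$ be the Hilbert space $\{\varphi_\beta<\infty\}$. The constants in $\lesssim$ and $\asymp$ depend only on the distribution, on $\gamma$ and on the exponents. Those in $\cO(\cdot)$ may also depend on $\teta$, and an $\cO(\cdot)$ statement includes the finiteness of every term.

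Let $C_\beta\in(0,\infty]$ be the best constant $C$ in
\begin{equation}\label{eq:C}
\ex\big[\scpr{\teta}{\xx}^2\varphi_\beta(\xx)\big]\le C\,\varphi_{\beta-1}(\teta),\qquad\teta\in\bbH .
\end{equation}
Assumption~(A) of~\cite{GLN} asks that $C_\beta<\infty$ for all $\beta$ below some $\alpha>0$. Their Theorem~3 then gives $\phi_n(0)=\cO(n^{-\beta})$ for $0\le\beta<\alpha(\teta)$ and $\gamma<2/C_\beta$. Its proof also applies the one step recursion at exponent $0$, which uses $\gamma<2/C_0$, so we count this among its hypotheses.

For a Borel function $F:\bbH\to[0,\infty]$ define, with $0\cdot\infty=0$,
\begin{equation}\label{eq:K}
(\cK F)(\teta)=\int_0^\infty\ex\big[\scpr{e^{-t\cS}\teta}{\xx}^2F(\xx)\big]\,dt .
\end{equation}
For $\beta\ge0$ let $N_k(\beta)=\sup\{(\cK^k\varphi_\beta)(\teta):\varphi_\beta(\teta)\le1\}$. These numbers are submultiplicative in $k$, and we put
\[
\rho(\beta)=\lim_{k\to\infty}N_k(\beta)^{1/k}\quad\text{if }N_1(\beta)<\infty,\qquad \rho(\beta)=\infty\quad\text{otherwise}.
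\]
The spectral radius $\rho(\beta)$ does not depend on $\gamma$. We call an exponent $\beta\ge0$ \emph{stable} if
\[
\gamma\rho(\beta)<1 .
\]

\begin{thm}[Upper bound]\label{thm:upper}
Let $\sigma\le\beta$ be stable exponents and let $\teta\in\bbH_\beta$. For every $\kappa\in[\sigma-1,\beta]$,
\[
\phi_n(\kappa)\lesssim(n+1)^{\kappa-\beta}\varphi_\beta(\teta)\qquad\text{and}\qquad\phi_n(\kappa)=o(n^{\kappa-\beta}).
\]
In particular, $\ex[\|\teta(n)\|^2]=o(n^{-\beta})$ on $\bbH_\beta$ if $\beta\le1$ is stable, or if $\beta>1$ and some $\sigma\le1$ are both stable.
\end{thm}

\begin{thm}[Converse]\label{thm:converse}
Let $0\le\sigma<\beta$ and $\kappa=\sigma-1$. If $\sigma$ is known to be stable, $\kappa$ may be any number in $[\sigma-1,\sigma]$.
\begin{enumerate}
\item[(a)] The series $\sum_n(n+1)^{\beta-\kappa-1}\phi_n(\kappa)$ converges for all $\teta\in\bbH_\beta$ if and only if $\sigma$ and $\beta$ are stable.
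\item[(b)] If $\phi_n(\kappa)=\cO(n^{\kappa-\beta})$ for all $\teta\in\bbH_\beta$, then every exponent in $[\sigma,\beta)$ is stable.
\end{enumerate}
\end{thm}

Example~\ref{ex:walk} shows that the endpoint $\beta$ cannot be included in~(b). Taking $\kappa=0$, with $\sigma=1$ or $\sigma=0$, in the two theorems gives the following for the norm of $\bbH$.

\begin{coro}[Criterion for the mean square rate]\label{cor:iff}
Let $I=[1,\alpha)$ with $1<\alpha\le\infty$. Then
\[
\ex[\|\teta(n)\|^2]=\cO(n^{-\beta})\ \text{ for all }\beta\in I,\ \teta\in\bbH_\beta
\qquad\Longleftrightarrow\qquad
\gamma\rho(\beta)<1\ \text{ for all }\beta\in I .
\]
If $0$ is stable, for instance if $\gamma<2/C_0$, the same equivalence holds for $I=[0,\alpha)$ with $0<\alpha\le\infty$.
\end{coro}

For this norm and $\beta<1$ we claim necessity only when $0$ is stable, as it is in~\cite{BBG,GLN}.

Finiteness of $\rho(\beta)$ can be checked without iterating $\cK$. For $j\ge0$ let $\ell_j=2^{-j}\lambda_1$. The $j$-th \emph{band} is the finite dimensional span of the $\be_i$ with $\ell_j/2<\lambda_i\le\ell_j$. A \emph{band vector} is a vector lying in one band. Let $B_\beta\le C_\beta$ be the best constant in~\eqref{eq:C} when $\teta$ ranges over band vectors only.

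\begin{thm}[The band condition]\label{thm:band}
For $\beta\ge0$, we have $\rho(\beta)<\infty$ if and only if $B_\beta<\infty$, and
\[
\rho(\beta)\le\min\{C_\beta/2,\ 12B_\beta\}.
\]
If $0\le\sigma<\beta$ and $B_\sigma,B_\beta<\infty$, then $C_\kappa<\infty$ for $\sigma<\kappa<\beta$.
\end{thm}

For example, let $\beta>1$. Some step size makes $\sum_nn^{\beta-1}\ex[\|\teta(n)\|^2]$ finite on all of $\bbH_\beta$ exactly when $B_1$ and $B_\beta$ are finite, and the step sizes that do so are those with $\gamma\max\{\rho(1),\rho(\beta)\}<1$. The last assertion of Theorem~\ref{thm:band} shows that the inequality~\eqref{eq:C} of~\cite{GLN} is necessary at the interior points of $I$ in Corollary~\ref{cor:iff}. It is not necessary for the rate at one given exponent; see Example~\ref{ex:noA}.

We turn to individual initial states. With $p_i(\teta)=\theta_i^2$, define the $[0,\infty]$-valued functions
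\begin{equation}\label{eq:w}
w_i=\sum_{k\ge0}\gamma^k\cK^kp_i,\qquad
G_\beta=\sum_i\lambda_i^{-\beta}w_i=\sum_{k\ge0}\gamma^k\cK^k\varphi_\beta .
\end{equation}
Let $M_\beta=\sup\{G_\beta(\teta):\varphi_\beta(\teta)\le1\}$. It is finite when $\beta$ is stable. The numbers $w_i(\teta)\ge\theta_i^2$ play for the random iteration the role that the $\theta_i^2$ play for its mean.

\begin{thm}[Two-sided bound for each initial state]\label{thm:two}
Let $\sigma$ be stable, $M=M_\sigma$ and $\teta\in\bbH_\sigma$. For all $n\ge0$, with $0^0=1$,
\begin{equation}\label{eq:two}
\frac1M\sum_i\lambda_i^{-\sigma}w_i(\teta)\,(1-2\gamma\lambda_i)_+^n
\ \le\ \phi_n(\sigma)\ \le\
5M\sum_i\lambda_i^{-\sigma}w_i(\teta)\exp\Big(-\sqrt{\tfrac{n\gamma\lambda_i}{2M}}\Big).
\end{equation}
Moreover, for every $\beta>\sigma$, stable or not, and every $\kappa\in[\sigma-1,\sigma]$,
\begin{gather}
\sum_{n\ge0}(n+1)^{\beta-\kappa-1}\phi_n(\kappa)\asymp G_\beta(\teta),\label{eq:strong}\\
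\phi_n(\kappa)=\cO(n^{\kappa-\beta})\quad\Longleftrightarrow\quad\sum_{\lambda_i\le\eps}w_i(\teta)=\cO(\eps^\beta)\ \text{ as }\eps\to0 .\label{eq:weak}
\end{gather}
\end{thm}

In particular, assume only $\gamma<2/C_0$. Then for every $\teta\in\bbH$ the supremum of the $\beta$ with $\ex[\|\teta(n)\|^2]=\cO(n^{-\beta})$ equals $\sup\{\beta:G_\beta(\teta)<\infty\}$.

\begin{thm}[Almost sure rates]\label{thm:as}
Let $\sigma\le\beta$ be stable and $\teta\in\bbH_\beta$. Almost surely, $\varphi_\kappa(\teta(n))=o(n^{\kappa-\beta})$ for all $\kappa\in[\sigma,\beta]$.
\end{thm}

Theorem~\ref{thm:band} is proved in Section~\ref{sec:properties}, Theorems~\ref{thm:two}, \ref{thm:upper} and~\ref{thm:converse} in Section~\ref{sec:bounds}, and Theorem~\ref{thm:as} in Section~\ref{sec:as}. The examples below are verified in Section~\ref{sec:examples}.

\begin{exm}[The exact range of step sizes]\label{ex:gamma}
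In~\cite[Example~2]{GLN} the coordinates $x_i$ are independent and symmetric, with $\ex[x_i^4]=\lambda_i+\lambda_i^2$. The step size allowed there is $\gamma<2/(1+\tr\cS^{1-\beta})$, which tends to zero as the trace blows up. In fact $\beta$ is stable if and only if $\tr\cS^{1-\beta}<\infty$ and $\gamma<2/(1+\tr\cS)$. In this range of $\gamma$,
\begin{equation}\label{eq:gamma}
w_i(\teta)=\frac2{2-\gamma}\left(\theta_i^2+\frac{\gamma\lambda_i\|\teta\|^2}{2-\gamma(1+\tr\cS)}\right).
\end{equation}
\end{exm}

\begin{exm}[The exponent depends on the step size]\label{ex:walk}
Let $\xx=\be_1$ with probability $1/3$. For $k\ge1$, let $\xx$ take each of the two values $(\be_k\pm\be_{k+1})/\sqrt2$ with probability $2^{-k}/3$. For $0<\gamma<2$ define $\beta_*>1$ by
\[
2^{\beta_*}+2^{1-\beta_*}=\frac{12}\gamma-3 .
\]
The stable exponents form the interval $[0,\beta_*)$. For every nonzero $\teta\in\bbH_{\beta_*}$, the sequence $n^{\beta_*}\ex[\|\teta(n)\|^2]$, $n\ge1$, stays between two positive constants.

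Here $\|\xx\|=1$ and $\xx$ lies in every $\bbH_\beta$, so for $\teta=\be_1$ the lower bounds of~\cite{BBG,GLN} exclude no polynomial rate. Also $C_\beta=(5+2^\beta)/6$, so~\cite{GLN} gives the exponents $\beta<\log_2(12/\gamma-5)$. This bound is always below $\beta_*$. As $\gamma\to2$ it tends to $0$, while $\beta_*\to1$.
\end{exm}

\begin{exm}[A rate without~\eqref{eq:C}]\label{ex:noA}
There is a distribution with $C_\beta=\infty$ for every $\beta\ge0$ and $B_{1/2}\le3$. It violates the moment assumptions of~\cite{BBG,GLN,VPF,DD}, all of which include $C_0<\infty$. Nevertheless, for $\gamma<1/36$, Theorems~\ref{thm:upper} and~\ref{thm:band} give $\ex[\|\teta(n)\|^2]=o(n^{-1/2})$ on $\bbH_{1/2}$.
\end{exm}

\begin{rem}[Earlier bounds]
Under the hypotheses of~\cite[Theorem~3]{GLN}, both $0$ and $\beta$ are stable by Theorem~\ref{thm:band}. So Theorem~\ref{thm:upper} contains that result and adds the loss bound $\phi_n(-1)=o(n^{-1-\beta})$. Theorem~\ref{thm:as} adds $\|\teta(n)\|^2=o(n^{-\beta})$ almost surely. By comparison, \cite[Theorem~4]{GLN} gives no rate and, in infinite dimension, applies only to bounded $\xx$.

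In~\cite{BBG,VPF} the right side of~\eqref{eq:C} is replaced by $R\,\varphi_{-1}(\teta)$. Then $\cK\varphi_\beta\le\frac R2\varphi_0$, hence $G_\beta\le\varphi_\beta+\frac{\gamma R}2G_0$, and by Proposition~\ref{prop:stable} below $\beta$ is stable as soon as $0$ is. Thus Theorem~\ref{thm:upper} also contains the noiseless rates of~\cite{BBG,VPF} for $\teta\in\bbH$ and, with $\sigma=\beta=0$, the SGD rate of~\cite{DD}. It does not reproduce their explicit constants.
\end{rem}

\begin{rem}[Origin of the tools]
In finite dimension $\rho$ does not depend on $\beta$, and $1/\rho$ is the known mean square stability threshold~\cite{DB,MM}. Expansions in the number of noise terms, of which~\eqref{eq:w} is one, are a standard device~\cite{AMP,VKY}. Lemma~\ref{lem:band} is a version of Weiss's admissibility criterion for self-adjoint semigroups~\cite{W,LM}. The idea of deriving a last iterate bound from the Ritt property of the second moment operator is taken from~\cite{DD}. We establish that property in $\bbH_\sigma$, where the $\cT_{\xx}$ need be neither symmetric nor contractive, by a resolvent comparison of the kind used for positive perturbations of semigroups~\cite{V}.
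\end{rem}

\section{Properties of the operators}\label{sec:properties}

The operator $\cK$ is monotone and, by Tonelli's theorem, commutes with sums of non-negative functions. In particular
\begin{equation}\label{eq:fixed}
G_\beta=\varphi_\beta+\gamma\cK G_\beta .
\end{equation}

\begin{propty}[Occupation formula]\label{pty:occupation}
For every $\teta\in\bbH$ and all $i,n$, the following identity holds in $[0,\infty]$:
\begin{equation}\label{eq:occ}
\ex[w_i(\teta(n))]=2\gamma\lambda_i\sum_{m\ge n}\ex[\theta_i(m)^2].
\end{equation}
Consequently,
\begin{equation}\label{eq:tail}
\ex[G_\beta(\teta(n))]=2\gamma\sum_{m\ge n}\phi_m(\beta-1).
\end{equation}
\end{propty}
\noindent The proof is in Section~\ref{sec:occ}.

\begin{propty}[Convexity and uniform boundedness]\label{pty:ubp}
Functions of the initial state of the form $\sum_{n,i}a_{n,i}\ex[\theta_i(n)^2]$, with $a_{n,i}\ge0$, satisfy Jensen's inequality. If a supremum $F$ of such functions is finite on $\bbH_\beta$, then $F\le C\varphi_\beta$ for some finite $C$.
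\end{propty}

Indeed, each $\teta\mapsto\ex[\theta_i(n)^2]$ is a continuous non-negative quadratic form. Jensen's inequality holds term by term. The function $\sqrt F$ is a finite lower semicontinuous seminorm on $\bbH_\beta$, hence is bounded by Baire's theorem. By~\eqref{eq:tail}, the property applies to $G_\beta$ and to $\teta\mapsto\ex[G_\beta(\teta(n))]$.

\begin{lemma}[Testing on bands]\label{lem:band}
Let $F:\bbH\to[0,\infty]$ be Borel and $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $\ex[\scpr{\uu}{\xx}^2F(\xx)]\le b\,\varphi_{\beta-1}(\uu)$ for all band vectors $\uu$, then $\cK F\le12b\,\varphi_\beta$ on $\bbH_\beta$.
\item[(b)] If $\cK F\le N\varphi_\beta$ on band vectors, then the hypothesis of (a) holds with $b=9N/4$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Section~\ref{sec:bandproof}.

\begin{prop}[Equivalent forms of stability]\label{prop:stable}
For $\beta\ge0$ the following are equivalent: (i) $\beta$ is stable; (ii) $M_\beta<\infty$; (iii) $G_\beta$ is finite on $\bbH_\beta$; (iv) $G_\beta\le C\varphi_\beta$ on band vectors for some finite $C$.
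\end{prop}

\begin{proof}
Since $M_\beta\le\sum_k\gamma^kN_k(\beta)$, (i) implies (ii). Conversely, let $G_\beta\le M\varphi_\beta$ with $1<M<\infty$. By~\eqref{eq:fixed}, $\gamma\cK G_\beta\le(1-1/M)G_\beta$ on $\bbH_\beta$. The same holds outside $\bbH_\beta$, where $G_\beta=\infty$. Iterating,
\[
\gamma^k\cK^k\varphi_\beta\le\gamma^k\cK^kG_\beta\le M(1-1/M)^k\varphi_\beta,
\]
which gives (i).

Clearly (ii) implies (iii) and (iv), and (iii) implies (ii) by Property~\ref{pty:ubp}. Under (iv), \eqref{eq:fixed} gives $\gamma\cK G_\beta\le C\varphi_\beta$ on band vectors. The two parts of Lemma~\ref{lem:band} give $\gamma\cK G_\beta\le27C\varphi_\beta$ on $\bbH_\beta$, so $M_\beta\le1+27C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Lemma~\ref{lem:band} with $F=\varphi_\beta$ gives $\frac49B_\beta\le N_1(\beta)\le12B_\beta$. Since $\int_0^\infty\varphi_{\beta-1}(e^{-t\cS}\teta)\,dt=\frac12\varphi_\beta(\teta)$, we also have $N_1(\beta)\le C_\beta/2$. As $\rho(\beta)\le N_1(\beta)$, the first two assertions follow.

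For the last one, let a superscript $k$ denote the component of a vector in band $k$. If $\uu$ lies in band $j$ and $\tau\in\{\sigma,\beta\}$, then
\[
\ex\big[\scpr{\uu}{\xx}^2\varphi_\kappa(\xx^k)\big]
\lesssim\ell_k^{\tau-\kappa}\,\ex\big[\scpr{\uu}{\xx}^2\varphi_\tau(\xx)\big]
\lesssim(\ell_k/\ell_j)^{\tau-\kappa}\varphi_{\kappa-1}(\uu).
\]
Choose $\tau=\beta$ for $k\ge j$ and $\tau=\sigma$ otherwise. The factor $(\ell_k/\ell_j)^{\tau-\kappa}$ is then at most $2^{-\delta|k-j|}$, where $\delta=\min\{\beta-\kappa,\kappa-\sigma\}>0$. Minkowski's inequality and Young's convolution inequality give
\[
\ex\big[\scpr{\teta}{\xx}^2\varphi_\kappa(\xx)\big]
\lesssim\sum_k\Big(\sum_j2^{-\delta|k-j|/2}\|\teta^j\|_{\kappa-1}\Big)^2
\lesssim\varphi_{\kappa-1}(\teta).\qedhere
\]
\end{proof}

\section{Bounds on convergence}\label{sec:bounds}

In this section and the next we write
\[
V_n=\ex[G_\sigma(\teta(n))]=2\gamma\sum_{m\ge n}\phi_m(\sigma-1).
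\]
If $\sigma$ is stable and $\teta\in\bbH_\sigma$, then $V_0\le M_\sigma\varphi_\sigma(\teta)$ is finite, and
\begin{equation}\label{eq:V}
V_n\searrow0,\qquad\phi_n(\sigma)\le V_n\le M_\sigma\phi_n(\sigma).
\end{equation}
The next two lemmata are proved in Sections~\ref{sec:sums} and~\ref{sec:change}.

\begin{lemma}[Elementary sums]\label{lem:sums}
Let $s,t>0$. Uniformly in $0<y<4$ and in integers $l\ge0$,
\begin{gather*}
\sum_{n\ge0}(n+1)^{s-1}(1-y)_+^n\gtrsim y^{-s},\qquad
\sum_{n\ge0}(n+1)^{s-1}\min\{1,((n+1)y)^{-s-t}\}\lesssim y^{-s},\\
\sum_{n+m=l}(n+1)^{s-1}(m+1)^{t-1}\lesssim(l+1)^{s+t-1}.
\end{gather*}
\end{lemma}

\begin{lemma}[Change of norm]\label{lem:change}
Let $\sigma$ be stable, $\teta\in\bbH_\sigma$ and $\sigma-1\le\kappa<\sigma$. Then
\begin{align}
\phi_n(\sigma)&\lesssim\sum_{m\ge0}(m+1)^{\sigma-\kappa-1}\phi_{n+m}(\kappa),\label{eq:up}\\
\phi_n(\kappa)&\lesssim(n+1)^{\kappa-\sigma}\phi_{\lfloor n/2\rfloor}(\sigma).\label{eq:down}
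\end{align}
\end{lemma}

\begin{prop}[Lower and upper bound]\label{prop:two}
If $\sigma$ is stable and $\teta\in\bbH_\sigma$, then~\eqref{eq:two} holds.
\end{prop}

\begin{proof}
Put $y_i=2\gamma\lambda_i\in(0,4)$, $a_i(n)=\lambda_i^{-\sigma}\ex[\theta_i(n)^2]$ and $b_i(n)=\lambda_i^{-\sigma}\ex[w_i(\teta(n))]$. Then $\phi_n(\sigma)=\sum_ia_i(n)$ and $V_n=\sum_ib_i(n)$. From $w_i\ge p_i$ and~\eqref{eq:occ},
\begin{equation}\label{eq:ab}
a_i(n)\le b_i(n)\le b_i(0),\qquad b_i(n)-b_i(n+1)=y_ia_i(n).
\end{equation}
Hence $b_i(n+1)\ge(1-y_i)_+b_i(n)$. Together with $\phi_n(\sigma)\ge V_n/M$, this proves the lower bound.

For the upper bound let $U(s)=\sum_{y_i\le s}b_i(0)$ for $s>0$. By~\eqref{eq:V} and~\eqref{eq:ab},
\[
V_m-V_{m+1}\ge s\sum_{y_i>s}a_i(m)\ge\frac sM\big(V_m-MU(s)\big).
\]
Since $V_m$ is non-increasing, it follows that $(V_{m+1}-MU(s))_+\le e^{-s/M}(V_m-MU(s))_+$. Therefore
\begin{equation}\label{eq:block}
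V_{m+l}\le MU(s)+e^{-sl/M}V_m\qquad(m,l\ge0,\ s>0).
\end{equation}
We apply this on dyadic time intervals, with a different $s$ on each. The case $n=0$ of~\eqref{eq:two} is trivial, so let $n\ge1$. Put $n_j=\lfloor2^{-j}n\rfloor$ and $s_j=4^{j+1}M/n$, and let $J$ be the first index with $n_J=0$. For $j<J$ we have $n_j-n_{j+1}\ge n_j/2\ge2^{-j-2}n$, so~\eqref{eq:block} gives
\[
V_{n_j}\le MU(s_j)+e^{-2^j}V_{n_{j+1}} .
\]
Since $2^J>n$ and $M\ge1$, we have $s_J>4$ and $V_0=U(s_J)$. Chaining the inequalities yields
\[
\phi_n(\sigma)\le V_n\le M\sum_{j\ge0}e^{1-2^j}U(s_j).
\]
The term $b_i(0)$ occurs in $U(s_j)$ exactly when $2^j\ge z_i:=\sqrt{n\gamma\lambda_i/(2M)}$. Its total coefficient is therefore at most $Me^{1-z_i}/(1-e^{-1})\le5Me^{-z_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It remains to prove~\eqref{eq:strong} and~\eqref{eq:weak}. First let $\kappa=\sigma$, and put $s=\beta-\sigma$. For fixed $c>0$ and $0<y<4$ we have $e^{-c\sqrt{ny}}\lesssim\min\{1,((n+1)y)^{-s-1}\}$. Multiply~\eqref{eq:two} by $(n+1)^{s-1}$ and sum over $n$. Lemma~\ref{lem:sums} bounds the result above and below by multiples of $\sum_i\lambda_i^{-\sigma-s}w_i(\teta)=G_\beta(\teta)$. This is~\eqref{eq:strong}.

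Let $\eps_n=1/(4\gamma n)$. For $\lambda_i\le\eps_n$ we have $(1-2\gamma\lambda_i)^n\ge1/2$, so
\begin{equation}\label{eq:lowereps}
\phi_n(\sigma)\ge\frac{\eps_n^{-\sigma}}{2M}\sum_{\lambda_i\le\eps_n}w_i(\teta).
\end{equation}
This gives the forward implication in~\eqref{eq:weak}. For the reverse implication, group the upper bound in~\eqref{eq:two} by bands. For some $c>0$ it is at most a constant times $\sum_j\ell_j^se^{-c\sqrt{n\ell_j}}=\cO(n^{-s})$.

Now let $\sigma-1\le\kappa<\sigma$, and denote the series in~\eqref{eq:strong} by $A_\kappa$. Then~\eqref{eq:down} gives $A_\kappa\lesssim A_\sigma$, while~\eqref{eq:up} and the last bound of Lemma~\ref{lem:sums} give $A_\sigma\lesssim A_\kappa$. Likewise, $\phi_n(\sigma)=\cO(n^{\sigma-\beta})$ implies $\phi_n(\kappa)=\cO(n^{\kappa-\beta})$ by~\eqref{eq:down}. The converse follows from~\eqref{eq:up}, because splitting at $m=n$ and using $\kappa<\sigma<\beta$ gives
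\[
\sum_{m\ge0}(m+1)^{\sigma-\kappa-1}(n+m+1)^{\kappa-\beta}\lesssim(n+1)^{\sigma-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\kappa=\beta$, both claims follow from~\eqref{eq:V} with $\beta$ in place of $\sigma$. If $\sigma<\beta$, then~\eqref{eq:strong} and~\eqref{eq:V} give
\begin{equation}\label{eq:Vsum}
\sum_m(m+1)^{\beta-\sigma-1}V_m\lesssim G_\beta(\teta)\le M_\beta\varphi_\beta(\teta).
\end{equation}
By monotonicity, $(n+1)^{\beta-\sigma}V_n$ is at most a constant times the part of this series with $n/2\le m\le n$. This proves both claims for $\kappa=\sigma$. By H\"older's inequality $\kappa\mapsto\phi_n(\kappa)$ is log-convex, which covers $\sigma<\kappa<\beta$. Finally, \eqref{eq:down} covers $\sigma-1\le\kappa<\sigma$.
\end{proof}

The next proposition does not assume stability of any exponent.

\begin{prop}[A rate forces stability]\label{prop:force}
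Let $0\le\sigma<\beta$, and suppose that $V_n=\cO(n^{\sigma-\beta})$ for every $\teta\in\bbH_\beta$. Then every exponent in $[\sigma,\beta)$ is stable.
\end{prop}

\begin{proof}
Write $\uu(n)$ for the sequence~\eqref{eq:iter} started at $\uu$. By Property~\ref{pty:ubp},
\begin{equation}\label{eq:unif}
\ex[G_\sigma(\uu(n))]\lesssim(n+1)^{\sigma-\beta}\varphi_\beta(\uu)\qquad(\uu\in\bbH_\beta,\ n\ge0).
\end{equation}
Let $\teta$ lie in band $j$, and put $m=\lfloor1/(2\gamma\ell_j)\rfloor$. On this band $(1-\gamma\lambda_i)^m\ge1/2$. So the vector $\uu$ of the same band with coordinates $u_i=(1-\gamma\lambda_i)^{-m}\theta_i$ satisfies $|u_i|\le2|\theta_i|$ and $\ex[\uu(m)]=\teta$. Jensen's inequality and~\eqref{eq:unif} give
\[
G_\sigma(\teta)\le\ex[G_\sigma(\uu(m))]\lesssim\ell_j^{\beta-\sigma}\varphi_\beta(\teta)\lesssim\varphi_\sigma(\teta),
\]
uniformly in $j$. By Proposition~\ref{prop:stable}, $\sigma$ is stable.

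Now let $\sigma<\tau<\beta$. For $\teta$ in band $j$, \eqref{eq:V} and~\eqref{eq:unif} give
\[
\phi_n(\sigma)\lesssim\min\{1,((n+1)\gamma\ell_j)^{\sigma-\beta}\}\,\varphi_\sigma(\teta).
\]
By~\eqref{eq:strong} and Lemma~\ref{lem:sums},
\[
G_\tau(\teta)\lesssim\sum_n(n+1)^{\tau-\sigma-1}\phi_n(\sigma)\lesssim\ell_j^{\sigma-\tau}\varphi_\sigma(\teta)\le\varphi_\tau(\teta).
\]
Proposition~\ref{prop:stable} shows that $\tau$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Suppose that the series converges on $\bbH_\beta$. If $\kappa=\sigma-1$, it equals $\sum_n(n+1)^{\beta-\sigma}\phi_n(\sigma-1)$. Then $V_n=\cO(n^{\sigma-\beta})$, and $\sigma$ is stable by Proposition~\ref{prop:force}. In both directions of (a) we may therefore assume that $\sigma$ is stable. By~\eqref{eq:strong}, the series then converges on $\bbH_\beta$ exactly when $G_\beta$ is finite there. By Proposition~\ref{prop:stable}, this means that $\beta$ is stable.

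(b) If $\sigma$ is stable, \eqref{eq:weak} shows that the hypothesis does not depend on $\kappa\in[\sigma-1,\sigma]$. So in all cases $\phi_n(\sigma-1)=\cO(n^{\sigma-1-\beta})$. Summing gives $V_n=\cO(n^{\sigma-\beta})$, and Proposition~\ref{prop:force} applies.
\end{proof}

\section{Almost sure convergence}\label{sec:as}

\begin{lemma}[Supermartingale]\label{lem:super}
If $\sigma$ is stable and $\teta\in\bbH_\sigma$, then $Z_n=G_\sigma(\teta(n))$ is a non-negative supermartingale that tends to $0$ almost surely.
\end{lemma}

\begin{proof}
By~\eqref{eq:tail} with $n=0$ and $n=1$, we have $\ex[G_\sigma(\cT_{\xx}\uu)]\le G_\sigma(\uu)$ for every $\uu$. Since $\xx(n)$ is independent of the past, $Z_n$ is a supermartingale, and so it converges almost surely. As $\ex[Z_n]=V_n\to0$, the limit vanishes by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Since $\varphi_\beta\le G_\beta$, Lemma~\ref{lem:super} applied to $\beta$ gives the case $\kappa=\beta$. Let $s=\beta-\sigma>0$ and $\eps>0$. The maximal inequality for non-negative supermartingales gives
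\[
\pr\Big(\sup_{n\ge2^j}Z_n>\eps2^{-js}\Big)\le\eps^{-1}2^{js}V_{2^j}.
\]
The right side is summable in $j$, by~\eqref{eq:Vsum} and the monotonicity of $V_n$. The Borel--Cantelli lemma, applied along a sequence $\eps\to0$, yields $\varphi_\sigma(\teta(n))\le Z_n=o(n^{-s})$ almost surely. The intermediate values of $\kappa$ follow from H\"older's inequality on each path.
\end{proof}

\section{Proofs of Technical Lemmata}\label{sec:technical}

\subsection{Proof of Property~\ref{pty:occupation}}\label{sec:occ}

On the Banach space of bounded symmetric operators on $\bbH$ define
\[
\Lambda A=\cS A+A\cS,\qquad QA=\ex[\scpr{\xx}{A\xx}\cS_{\xx}],\qquad \Phi A=\ex[\cT_{\xx}A\cT_{\xx}]=A-\gamma\Lambda A+\gamma^2QA .
\]
These maps are bounded because $\ex[\|\xx\|^4]<\infty$. We have $\ex[\scpr{\teta(m)}{A\teta(m)}]=\scpr{\teta}{(\Phi^mA)\teta}$ and $e^{-t\Lambda}A=e^{-t\cS}Ae^{-t\cS}$. The Dyson series for $e^{t(\Phi-\mathrm{Id})}$ converges in norm and reads
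\[
\sum_{m\ge0}e^{-t}\frac{t^m}{m!}\Phi^mA
=\sum_{k\ge0}\gamma^{2k}\int_{\substack{t_0+\dots+t_k=t\\ t_0,\dots,t_k\ge0}}
e^{-\gamma t_0\Lambda}Q\,e^{-\gamma t_1\Lambda}\cdots Q\,e^{-\gamma t_k\Lambda}A\;dt_1\cdots dt_k .
\]
Let $A$ be the orthogonal projection onto $\be_i$. Evaluate the quadratic forms of both sides at $\teta$ and integrate over $t>0$. Every map in the display preserves non-negativity, so Tonelli's theorem applies.

The left side becomes $\sum_m\ex[\theta_i(m)^2]$. On the right, the integral in $t_k$ produces the form $p_i/(2\gamma\lambda_i)$. By~\eqref{eq:K}, each of the $k$ remaining factors $\int_0^\infty e^{-\gamma t\Lambda}Q\,dt$ acts on quadratic forms as $\gamma^{-1}\cK$. The right side is thus $w_i(\teta)/(2\gamma\lambda_i)$. This proves~\eqref{eq:occ} for $n=0$, and the Markov property gives it for all $n$. Multiplying by $\lambda_i^{-\beta}$ and summing gives~\eqref{eq:tail}.\qed

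\subsection{Proof of Lemma~\ref{lem:band}}\label{sec:bandproof}

(a) Decompose $\teta=\sum_j\teta^j$ into bands and put $a_j=\|\teta^j\|_\beta$. Then $\varphi_{\beta-1}(e^{-t\cS}\teta^j)\le\ell_je^{-t\ell_j}a_j^2$. Minkowski's inequality in $L^2(F(\xx)\,d\pr)$ gives
\[
\cK F(\teta)\le b\int_0^\infty\Big(\sum_j\sqrt{\ell_j}\,e^{-t\ell_j/2}a_j\Big)^2dt
=b\sum_{j,k}\frac{2\sqrt{\ell_j\ell_k}}{\ell_j+\ell_k}a_ja_k
\le2b\sum_{j,k}2^{-|j-k|/2}a_ja_k .
\]
Since $\sum_{d\in\mathbb Z}2^{-|d|/2}=3+2\sqrt2<6$, this is at most $12b\sum_ja_j^2=12b\,\varphi_\beta(\teta)$.

(b) Let $\uu$ lie in band $j$ and put $\vv=\ell_j\uu+\cS\uu$, a vector of the same band. Then $\uu=\int_0^\infty e^{-t\ell_j}e^{-t\cS}\vv\,dt$, and the Cauchy--Schwarz inequality gives
\[
\scpr{\uu}{\xx}^2\le\frac1{2\ell_j}\int_0^\infty\scpr{e^{-t\cS}\vv}{\xx}^2dt .
\]
Hence $\ex[\scpr{\uu}{\xx}^2F(\xx)]\le N\varphi_\beta(\vv)/(2\ell_j)$. The claim follows because $(\ell_j+\lambda)^2/(2\ell_j)\le\frac94\lambda$ for $\ell_j/2\le\lambda\le\ell_j$.\qed

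\subsection{Proof of Lemma~\ref{lem:sums}}\label{sec:sums}

We use $\sum_{n<N}(n+1)^{s-1}\asymp N^s$ and $\sum_{n\ge N}(n+1)^{-t-1}\asymp(N+1)^{-t}$. In the first sum, keep the terms with $n\le1/(2y)$. There are more than $1/(2y)$ of them, and each has $(1-y)_+^n\ge1/2$. Split the second sum at $n+1=1/y$; each part is $\lesssim y^{-s}$. In the third sum, $m+1\asymp l+1$ when $n\le l/2$, and $n+1\asymp l+1$ otherwise.\qed

\subsection{Proof of Lemma~\ref{lem:change}}\label{sec:change}

Conditioning on $\teta(n)$ and using Jensen's inequality, we get
\[
\ex[\theta_i(n+m)^2]\ge(1-\gamma\lambda_i)^{2m}\ex[\theta_i(n)^2]\ge(1-2\gamma\lambda_i)_+^m\ex[\theta_i(n)^2].
\]
Multiply by $(m+1)^{\sigma-\kappa-1}\lambda_i^{-\kappa}$ and sum over $m$ and $i$. The first bound of Lemma~\ref{lem:sums} gives~\eqref{eq:up}.

For~\eqref{eq:down} we use the characterization of Ritt operators~\cite{NZ,L}. For a bounded operator $L$ on a complex Banach space, the following are equivalent:
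\begin{enumerate}
\item[(R1)] $\sup_n\|L^n\|<\infty$ and $\sup_nn\|L^n-L^{n+1}\|<\infty$;
\item[(R2)] $z-L$ is invertible for $|z|>1$, and $\sup_{|z|>1}|z-1|\,\|(z-L)^{-1}\|<\infty$.
\end{enumerate}
Let $M=M_\sigma$ and $\cT=\mathrm{Id}-\gamma\cS$. On the complex Banach space of bounded real-bilinear maps $a:\bbH_\sigma\times\bbH_\sigma\to\mathbb C$ define
\[
(La)(\uu,\vv)=\ex[a(\cT_{\xx}\uu,\cT_{\xx}\vv)],\qquad(L_0a)(\uu,\vv)=a(\cT\uu,\cT\vv).
\]
Let $\uu(n)$ and $\vv(n)$ be driven by the same samples. By~\eqref{eq:V}, $\ex[\|\uu(n)\|_\sigma^2]\le M\|\uu\|_\sigma^2$. So $L$ is well defined, $(L^na)(\uu,\vv)=\ex[a(\uu(n),\vv(n))]$, and $\|L^n\|\le M$. Since $\gamma\lambda_1<2$, we have $\|L_0^n\|\le1$ and
\[
\|L_0^n-L_0^{n+1}\|\le2\sup_i\gamma\lambda_i|1-\gamma\lambda_i|^n\lesssim(n+1)^{-1}.
\]
Thus $L_0$ satisfies (R2). We transfer this property to $L$.

The operator $D_n=\cT_{\xx(n)}-\cT$ has mean zero and is independent of $(\uu(n),\vv(n))$. Hence
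\[
\big(L^n(L-L_0)a\big)(\uu,\vv)=\ex\big[a(D_n\uu(n),D_n\vv(n))\big].
\]
With $\phi_n$ and $V_n$ computed from the initial state $\uu$, we also have
\[
\ex[\|D_n\uu(n)\|_\sigma^2]=\phi_{n+1}(\sigma)-\ex[\|\cT\uu(n)\|_\sigma^2]
\le\phi_{n+1}(\sigma)-\phi_n(\sigma)+2\gamma\phi_n(\sigma-1).
\]
The sum of the right side over $n<N$ is $\phi_N(\sigma)-\|\uu\|_\sigma^2+V_0-V_N$. By~\eqref{eq:V}, this is at most $(M-1)\|\uu\|_\sigma^2$. The Cauchy--Schwarz inequality now gives
\[
\sum_{n\ge0}\big|\big(L^n(L-L_0)a\big)(\uu,\vv)\big|\le(M-1)\|a\|\,\|\uu\|_\sigma\|\vv\|_\sigma .
\]
For $|z|>1$ we have $(z-L)^{-1}=\sum_nz^{-n-1}L^n$, so $\|(z-L)^{-1}(L-L_0)\|\le M-1$. The identity
\[
(z-L)^{-1}=\big(\mathrm{Id}+(z-L)^{-1}(L-L_0)\big)(z-L_0)^{-1}
\]
yields $\|(z-L)^{-1}\|\le M\|(z-L_0)^{-1}\|$. Therefore $L$ satisfies (R2), and hence (R1).

By~\eqref{eq:tail}, $G_\sigma$ is a non-negative quadratic form on $\bbH_\sigma$. Its symmetric bilinear form $g$ has norm $M$, and
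\[
2\gamma\phi_n(\sigma-1)=V_n-V_{n+1}=\big((L^n-L^{n+1})g\big)(\teta,\teta)\lesssim(n+1)^{-1}\varphi_\sigma(\teta).
\]
Combining this with $\phi_n(\sigma)\le M\varphi_\sigma(\teta)$ by H\"older's inequality gives $\phi_n(\kappa)\lesssim(n+1)^{\kappa-\sigma}\varphi_\sigma(\teta)$. Restarting the iteration at time $\lfloor n/2\rfloor$ gives~\eqref{eq:down}.\qed

\subsection{Calculations for the examples}\label{sec:examples}

Let $F=\sum_ia_ip_i$ with bounded $a_i\ge0$. In Examples~\ref{ex:gamma} and~\ref{ex:walk}, sign symmetry gives $\ex[x_kx_lF(\xx)]=0$ for $k\ne l$. Hence
\begin{equation}\label{eq:diag}
\cK F=\sum_l(Pa)_l\,p_l,\qquad(Pa)_l=\frac{\ex[x_l^2F(\xx)]}{2\lambda_l}.
\end{equation}

\paragraph{Example~\ref{ex:gamma}}
Here $(Pa)_l=\frac12(a_l+\sum_i\lambda_ia_i)$. With $\tau=\tr\cS$, induction gives
\[
\cK^kp_i=2^{-k}\Big(p_i+\frac{(1+\tau)^k-1}\tau\,\lambda_i\varphi_0\Big).
\]
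If $\gamma(1+\tau)\ge2$, then $w_i(\teta)=\infty$ for $\teta\ne0$. Otherwise, summing the geometric series gives~\eqref{eq:gamma}. The description of the stable exponents follows from Proposition~\ref{prop:stable}(iii).

\paragraph{Example~\ref{ex:walk}}
Direct calculation gives $\lambda_k=2^{-k}$ and
\[
(Pa)_l=\frac{2a_{l-1}+3a_l+a_{l+1}}{12}\quad(l\ge1),\qquad a_0:=a_1 .
\]
By monotone convergence we may take $a_l=2^{\beta l}$, which gives $C_\beta=2\sup_l(Pa)_l/a_l=(5+2^\beta)/6$. In particular $C_0=1$, so $0$ is stable for $\gamma<2$.

By~\eqref{eq:diag}, $w_k(\teta)=\sum_l\theta_l^2w_k(\be_l)$. Since $P$ has norm $1/2$ on $\ell^\infty$, the sequence $(w_k(\be_l))_l$ is the unique bounded solution $u$ of $u-\gamma Pu=\delta_k$, where $\delta_k$ is the $k$-th unit sequence. Put $r=2^{\beta_*}>2$, so that $r+2/r=12/\gamma-3$, and define
\[
f_l=(2/r)^l,\qquad h_l=r^l+\frac{r-1}{1-2/r}\,f_l\qquad(l\ge0).
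\]
Both sequences solve $12u_l=\gamma(2u_{l-1}+3u_l+u_{l+1})$. Moreover $h_0=h_1$ and $h_l\asymp r^l$. For the bounded sequence $u_l=h_{\min(k,l)}f_{\max(k,l)}$, the difference $u-\gamma Pu$ therefore vanishes at all $l\ne k$. At $l=k$ it equals
\[
\frac\gamma{12}(h_{k+1}f_k-h_kf_{k+1})=\frac\gamma{12}\,2^k(r-2/r).
\]
Consequently $w_k(\be_l)\asymp r^{l-k}$ for $l\le k$, and $w_k(\be_l)\asymp(2/r)^{l-k}\le r^{l-k}$ for $l\ge k$.

Since $r^{-k}=\lambda_k^{\beta_*}$, we obtain $w_k(\teta)\lesssim\lambda_k^{\beta_*}\varphi_{\beta_*}(\teta)$. For $\teta\ne0$ we also obtain $w_k(\teta)\ge c(\teta)\lambda_k^{\beta_*}$ with $c(\teta)>0$. The two bounds on $\ex[\|\teta(n)\|^2]$ now follow from~\eqref{eq:weak} and~\eqref{eq:lowereps} with $\sigma=0$. By Theorem~\ref{thm:converse}(b), all exponents below $\beta_*$ are stable. No $\beta\ge\beta_*$ is stable, because $G_\beta(\be_1)=\infty$.

\paragraph{Example~\ref{ex:noA}}
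Let $m$ range over $\{4,4^2,4^3,\dots\}$. For a sign vector $\eta\in\{\pm1\}^m$ put $\vv_\eta=\sum_{k\le m}\eta_k2^{-k/2}\be_k$. Let $c_\eta=m^{-3/2}$ if all the signs are positive, and $c_\eta=2^{-m}m^{-3/2}$ otherwise. Give the point $(8^mc_\eta)^{1/2}\vv_\eta$ probability $64^{-m}/c_\eta$.

These atoms have total mass at most $\sum_m16^{-m}m^{3/2}<1/2$. Their contribution to $\cS$ is $\sum_m8^{-m}\sum_\eta\cS_{\vv_\eta}$. This operator is diagonal, with entries $d_k=2^{-k}\sum_{m\ge k}4^{-m}<4^{-k}$. Give $\be_k$ probability $4^{-k}-d_k$ for $k\ge1$, and put the remaining mass at $0$. Then $\lambda_k=4^{-k}$, so every band has dimension at most one, and $\varphi_{1/2}(\vv_\eta)=m$.

In any fourth moment, the atom indexed by $\eta$ contributes as the vector $\vv_\eta$ with weight $c_\eta$. For each $m$ these weights sum to at most $2m^{-3/2}$. Therefore
\[
\ex[x_k^2\varphi_{1/2}(\xx)]\le2^{-k}+2^{-k}\sum_m2m^{-1/2}=3\lambda_k^{1/2}.
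\]
This gives $B_{1/2}\le3$. Summing over $k$ and using $\|\xx\|^2\le\varphi_{1/2}(\xx)$ gives $\ex[\|\xx\|^4]\le3$.

Finally, fix $\beta\ge0$. Let $\vv=\vv_\eta$ with all $m$ signs positive, and test~\eqref{eq:C} on $\teta=\cS^{\beta-1}\vv$. Then $\scpr{\teta}{\vv}=\varphi_{\beta-1}(\teta)=\varphi_{1-\beta}(\vv)$. By the Cauchy--Schwarz inequality,
\[
C_\beta\ge m^{-3/2}\varphi_{1-\beta}(\vv)\,\varphi_\beta(\vv)\ge m^{-3/2}\varphi_{1/2}(\vv)^2=m^{1/2}.
\]
Letting $m\to\infty$ shows that $C_\beta=\infty$.

\end{document}
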